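# How Much Can Recurrences of a Rare Event Help? Limits of Dynamic Causal Discovery under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rare-event test of Chiu, Kulkarni, and Sastry discards each trajectory after its first event. We determine, up to a polylogarithmic factor in the state dimension $n$, how much any test can gain by keeping the rest. With $K$ expected events per trajectory, detecting a distribution gap $\epsilon$ takes
$$\frac{n}{K\epsilon^2}+\frac n\epsilon$$
independent trajectories, up to constants and a factor $\ln^4 n$ in the second term. That term does not decrease with the horizon, and its dependence on $n$ is caused entirely by feedback from the event to the state. Our main result is a family of time-invariant systems in which the state almost determines the event. No test can distinguish these systems from ones with state-independent events using $o(n/\ln^4 n)$ trajectories, for any prescribed horizon. A pooled version of the original statistic attains the displayed bound. We also prove that a logarithmic loss in the lower bound is unavoidable.

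## I. INTRODUCTION

Accidents, outages, and similar disruptions are rare at any given moment, but they recur. Each occurrence also changes the subsequent evolution of the system. Chiu, Kulkarni, and Sastry [1] model this feedback by dynamics $X_{t+1}=f(X_t,A_t,W_t)$, where $A_t$ indicates the event. They test whether the state affects the event by comparing two cumulative distribution functions (CDFs), built from the *first* event on each of $N$ independent trajectories. Since events are scarce, the natural way to improve their method is to use the later events too.

**Main Question (Q):** To what extent can repeated occurrences of the event substitute for independent trajectories?

**Running Example:** An agency records the flows on $n$ road links, together with accidents, each of which alters later flows. It can collect more independent records, or it can make each record longer. Question **Q** asks whether only the total number of recorded accidents matters.

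There is reason to expect so. Under the null hypothesis the events are independent coin flips, however slowly the state mixes. At any fixed point, the difference of the two CDFs is then a martingale average of size $O(1/\sqrt{NK})$.

We show that the substitution works until $K$ is about $1/\epsilon$, and then essentially stops. In particular, for a constant gap, arbitrarily long records save at most a factor $O(\ln^4n)$ over records with one expected event. The obstruction applies to every test, and our examples satisfy both time-invariance assumptions of [1]. Without feedback, in contrast, a constant number of long trajectories suffices.

## II. RELATED WORK

### A. Tests for Event Processes

The guarantee in [1] is an exponential tail bound for the first-occurrence statistic. That paper gives no lower bound and does not treat later events. Our pooled statistic is a cumulative martingale residual, of the kind studied asymptotically in [2]. Nonparametric tests of local independence are developed in [3]. Hardness results for conditional independence [4] and Granger causality [5] exploit an unrestricted conditioning variable. Our problem has no such variable, and the law of the events under the null hypothesis is known exactly.

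### B. Adaptive Data and Multiple Trajectories

Uniform martingale laws of large numbers are governed by the Littlestone dimension, and bisection shows that they fail for thresholds [6], [7]. This is the closest earlier obstruction. It concerns one statistic on one sequence, whereas ours concerns all tests on nearly $n$ independent copies. Tu, Frostig, and Soltanolkotabi [8] find a transition at about $n$ trajectories for linear regression. Beyond that transition, their rates depend only on the total amount of data. Here the detectable gap has a floor at every $N$.

### C. Techniques

Our construction combines three existing ideas:

- revealing a hidden number digit by digit through feedback, as in bisection and posterior matching [9];
- secret sharing with reconstruction by AND [10], using dual polynomials supported on squares [11], [12];
- moment matching, as in lower bounds for support size estimation [13], [14].

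Our upper bound combines chaining with the leave-one-out analysis of the closure algorithm [15]. Lemma 4 is related to the probabilistic cover-free problem of [16].

## III. PRELIMINARIES

A *system* has a state $X_t\in\mathbb R^n$ and an event variable $A_t\in\{0,1\}$, with $A_0=0$ and
$$X_{t+1}=f(X_t,A_t,W_t),\qquad A_{t+1}=\mathbf 1\{U_t\le h(X_t)\}. \tag{1}$$
The $W_t$ are i.i.d., the $U_t$ are i.i.d. uniform on $[0,1]$, and $X_0,(W_t),(U_t)$ are independent. We call $h$ the *hazard*. We write $\preceq$ for the componentwise order, and call $\{y:y\preceq x\}$ an *orthant*. The letters $c,C$ denote positive absolute constants.

For $0<p\le 1/2$, let $\mathcal S$ be the class of systems with $h\le 2p$ and $\mathbb P(A_t=1)=p$ for all $t\geq1$. We observe $N$ independent trajectories $(X^i_t,A^i_t)_{0\le t\le H}$. Each has $K:=pH$ expected events, and we assume $K\ge1$. The full-horizon versions of the two CDFs in [1] are
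$$b_1(x):=\frac1K\sum_{t=1}^H\mathbb P(X_{t-1}\preceq x,\,A_t=1),\qquad b_2(x):=\frac1H\sum_{t=1}^H\mathbb P(X_{t-1}\preceq x).$$
The *gap* is $\Delta:=\sup_x|b_1(x)-b_2(x)|$. It is at most $1-p$, even without the bound on $h$.

**Definition 1.** For $0<\epsilon\le1/4$, consider the hypotheses
$$H_0:\ h\equiv p,\qquad\qquad H_1:\ \Delta\ge\epsilon.$$
Let $N^*$ be the least $N$ for which some test has both error probabilities at most $1/3$ throughout $\mathcal S$. The test may know $n,p,H,\epsilon$.

To compare trajectories, set $I^i_t(x):=\mathbf 1\{X^i_{t-1}\preceq x\}$ and
$$Z_{ij}(x):=\frac1{2K}\sum_{t=1}^H(A^i_t-A^j_t)\big(I^i_t(x)-I^j_t(x)\big).$$
Only the *discordant times*, at which $A_t^i\neq A_t^j$, contribute.

**Proposition 1.** *For systems in $\mathcal S$:*

*(a) $\mathbb EZ_{12}(x)=b_1(x)-b_2(x)$.*

*(b) The number $\nu_i$ of events on trajectory $i$ is stochastically dominated by $\mathrm{Bin}(H,2p)$. Moreover, $|Z_{12}(x)|\le(\nu_1+\nu_2)/(2K)$ and $\mathbb EZ_{12}(x)^2\le C$.*

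*(c) Under $H_0$, given the discordant times, the sign $A^1_t-A^2_t$ at each such time is uniform and independent of all earlier signs and states.*

*Proof.* See Appendix A.

**Running Example:** The variable $Z_{ij}$ compares the flows in two records just before each moment at which exactly one of them has an accident.

## IV. METHODS

### A. Main Algorithm

We modify the algorithm of [1] by keeping each trajectory in the dataset after its first event.

> **Algorithm 1: Testing with All Occurrences.**
>
> 1. $\bar A_t\gets \frac1N\sum_iA^i_t$.
> 2. $\hat b_1(x)\gets\frac1{NK}\sum_{i,t}A^i_tI^i_t(x)$.
> 3. $\hat b_2(x)\gets\frac1{NK}\sum_{i,t}\bar A_tI^i_t(x)$.
> 4. Reject $H_0$ if $\hat\Delta:=\sup_x|\hat b_1(x)-\hat b_2(x)|>\epsilon/400$.

### B. Theoretical Guarantees

**Theorem 1 (Gain from Recurrences).** *Under $H_0$,*
$$\mathbb E\hat\Delta\le C\left(\sqrt{\frac n{NK}}+\frac nN\right).\tag{2}$$
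*Algorithm 1 has both error probabilities at most $1/3$ on $\mathcal S$ whenever*
$$N\ge C\left(\frac n{K\epsilon^2}+\frac n\epsilon\right).$$
*If $f$ does not depend on $A_t$, then $N\ge C\big(n/(K\epsilon^2)+1/\epsilon\big)$ suffices.*

*Proof.* See Appendix B.

## V. RESULTS

### A. A Cause That Long Trajectories Cannot Reveal

For a prior $\Pi$ on systems, let $\mathbb P_\Pi$ be the law of the data obtained by drawing one system from $\Pi$ and observing $N$ independent trajectories of it.

**Theorem 2 (Lower Bound at Every Horizon).** *For each $\tau\in(0,1)$ there are $c_\tau,n_\tau>0$ with the following property. Let $n\ge n_\tau$, $0<p\le\alpha\le1/2$, and $\eta\in(0,1]$. Let $H$ be arbitrary, and suppose*
$$N\le \frac{c_\tau\, n}{\eta\ln^4n}.$$
*Then there are priors $\Pi_0,\Pi_1$ on finite-state systems in $\mathbb R^n$ such that:*

1. *In every system, $A_1,A_2,\dots$ are i.i.d. Bernoulli$(p)$ and $h\le p/\alpha$. The law of $X_t$ given $A_1=\dots=A_t=0$ does not depend on $t$.*
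2. *Every system drawn from $\Pi_0$ has $h\equiv p$.*
3. *Every system drawn from $\Pi_1$ has $\Delta\ge(1-\tau)(1-\alpha)\eta$. The first-occurrence gap of [1] obeys the same bound.*
4. *$d_{\rm TV}(\mathbb P_{\Pi_0},\mathbb P_{\Pi_1})\le\tau$.*

*Proof.* See Appendix C.1.

**Remark 1.** The choice $\alpha=1/2$ gives systems in $\mathcal S$. The choice $\alpha=p$, $\eta=1$ gives a gap within a factor $1-\tau$ of the largest possible value. The event then almost coincides with a visit to one fixed orthant, yet every test has error probabilities summing to at least $1-\tau$.

The idea is as follows. Each trajectory selects about $\ln^2 n$ coordinates and approaches a hidden threshold in each. At every step it falls just above or just below these thresholds, and the pattern of sides encodes the next event. The pattern becomes visible only after the event.

Some thresholds are fixed parameters of the system. The others are made up along the trajectory, using feedback, to fit events that have already happened. If most of the selected thresholds are fixed, the state drives the event. If few are fixed, the hazard is exactly $p$.

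The two kinds of threshold can be told apart only when several trajectories select the same coordinate. We choose the selection probabilities so that these coincidences have almost the same law under both hypotheses.

### B. Sample Complexity

**Theorem 3 (Trade-off Between Number and Length).** *For all $n\geq1$, $p\le1/2$, $K\ge1$, and $\epsilon\le1/4$,*
$$c\left(\frac n{K\epsilon^2}+\frac n{\epsilon\ln^4(en)}\right)\le N^*\le C\left(\frac n{K\epsilon^2}+\frac n\epsilon\right).$$

*Proof.* See Appendix C.2.

Thus Algorithm 1 is optimal up to constants when $K\le1/\epsilon$, and up to $O(\ln^4(en))$ always. The logarithmic factor cannot simply be deleted from the lower bound.

**Theorem 4 (A Logarithmic Saving).** *If $n$ is sufficiently large and $K\ge Cn\epsilon^{-2}\ln(n/\epsilon)$, then*
$$N^*\le C\,\frac n\epsilon\cdot\frac{\ln\ln n}{\ln n}.$$

*Proof.* See Appendix C.3.

## VI. CONCLUSION AND FUTURE WORK

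In the model of [1], recurrences reduce the required number of trajectories from order $n/\epsilon^2$ to order $n/\epsilon$. No test can save more than a further polylogarithmic factor in $n$. For long horizons, the exponent of that logarithm lies between $1$ and $4$, and we have not determined it.

Our examples are worst-case constructions. They depend on the horizon and use states with many significant digits. It would be useful to know how much process noise removes the obstruction.

## APPENDIX

### A. Preliminaries

**Proof of Proposition 1.** Both sides of (a) equal $K^{-1}\sum_t\mathrm{Cov}(A_t^1,I^1_t(x))$. Part (b) follows from $A_{t+1}\le\mathbf 1\{U_t\le2p\}$ and $K\geq1$.

Under $H_0$, the events are i.i.d. and independent of the initial states and the noise. Given the discordant times and the event values at all other times, the signs are therefore i.i.d. uniform. States before time $t$ depend only on the initial states, the noise, and events before $t$. This proves (c). ∎

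### B. Methods

Let $\infty$ denote a dummy point that lies in no orthant.

**Lemma 1.** *Let $(Y_{i1},\xi_{i1},\dots,Y_{iL},\xi_{iL})$, $i=1,\dots,m$, be independent sequences with $Y_{il}\in\mathbb R^n\cup\{\infty\}$. Suppose each $\xi_{il}$ is a uniform sign independent of the entries preceding it. Then*
$$\mathbb E\sup_x\Big|\sum_{i,l}\xi_{il}\mathbf 1\{Y_{il}\preceq x\}\Big|\le C\big(\sqrt{nmL}+nL\big).$$
*The left side is also at most $CL\sqrt{nm}$.*

*Proof.* If $m<2n$, both claims follow from the trivial bound $mL$. Assume $m\geq 2n$, in which case the first claim implies the second.

Let $Q$ be an orthant attaining the supremum. Independently of the data, order the sequences uniformly at random and choose a uniform index in each. This selects points $P_1,\dots,P_m$, which are exchangeable given the data.

Put $m_j=2^jn$, and let $j_*$ be the largest $j$ with $m_j\le m/2$. Let $\mathcal B$ consist of the sequences in positions after $m_{j_*}$. For a set $E$, write
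$$S(E)=\sum_{i\in\mathcal B}\sum_l\xi_{il}\mathbf 1\{Y_{il}\in E\},\qquad V(E)=\sum_{i\in\mathcal B}\sum_l\mathbf 1\{Y_{il}\in E\}.$$
Given the data, every sequence belongs to $\mathcal B$ with the same probability, which is at least $1/2$. The quantity to be bounded is thus at most $2\mathbb E|S(Q)|$.

Let $Q_j$ be the smallest orthant containing $Q\cap\{P_1,\dots,P_{m_j}\}$, or the empty set if that intersection is empty. Put $Q_{-1}=\emptyset$. These sets increase with $j$ and lie in $Q$.

Suppose $u>m_j$ and $P_u\in Q\setminus Q_j$. Among those of $P_1,\dots,P_{m_j},P_u$ that lie in $Q$, the point $P_u$ is then the unique maximizer of some coordinate. At most $n$ points have this property, so by exchangeability the probability is at most $n/(m_j+1)\le 2^{-j}$. Since $P_u$ is a uniformly chosen point of its sequence,
$$\mathbb EV(Q\setminus Q_j)\le mL2^{-j},\qquad -1\le j\le j_*.\tag{3}$$
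In particular, $\mathbb E|S(Q\setminus Q_{j_*})|\le4nL$.

Each $Q_j$ is spanned by at most $n$ selected points. Hence $E_j:=Q_j\setminus Q_{j-1}$ belongs to a family $\mathcal E_j$ of at most $(e2^j)^{2n}$ sets, determined by $P_1,\dots,P_{m_j}$.

Condition on the ordering, the chosen indices, and the sequences outside $\mathcal B$. This fixes $\mathcal E_j$ and leaves the law of the sequences in $\mathcal B$ unchanged. For every fixed $E$ and $\lambda>0$, the inequality $\cosh\lambda\le e^{\lambda^2/2}$ gives
$$\mathbb E\exp\big(\pm\lambda S(E)-\lambda^2V(E)/2\big)\le1.$$
Sum over $\mathcal E_j$ and both signs, and apply Jensen's inequality and (3):
$$\mathbb E|S(E_j)|\le\frac\lambda2\,\mathbb EV(E_j)+\frac{\ln\big(2(e2^j)^{2n}\big)}\lambda\le\lambda mL2^{-j}+\frac{3n(j+1)}\lambda.$$
The best $\lambda$ gives $2\sqrt{3nmL(j+1)2^{-j}}$. Summing over $0\le j\le j_*$ completes the proof. ∎

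**Proof of Theorem 1.** We may assume $N\ge2$. Let $\bar Z$ be the average of $Z_{ij}$ over $i<j$. Expanding the products gives $\hat b_1-\hat b_2=(1-1/N)\bar Z$.

*Null hypothesis.* Let $m=\lfloor N/2\rfloor$. The function $\bar Z$ is the average of $m^{-1}\sum_{i\le m}Z_{2i-1,2i}$ over all relabelings of the trajectories. Hence
$$\mathbb E\hat\Delta\le \frac1m\,\mathbb E\sup_x\Big|\sum_{i\le m}Z_{2i-1,2i}(x)\Big|.$$
Condition on the discordant times of these $m$ pairs. By Proposition 1(c), $2K\sum_iZ_{2i-1,2i}$ is a difference of two sums of the type in Lemma 1, except that the sequence lengths $M_i$ vary. Cut each sequence into segments of length $L=\lceil8K\rceil$, padding with dummy points.

The first segments contribute at most $C(\sqrt{nmL}+nL)$. Since $M_i$ is binomial with mean at most $2K$,
$$\mathbb P(M_i>sL)\le e^{2(e-1)K-sL}\le e^{-sL/2}\qquad(s\geq1).$$
Apply the second bound of Lemma 1 to the nonempty segments at each later position. By Jensen's inequality, these contribute in expectation at most
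$$\sum_{s\ge1}CL\sqrt{nm}\,e^{-sL/4}\le C\sqrt{nm}.$$
This proves (2).

Without feedback, we can condition on all the states as well, and the signs remain i.i.d. Treat each discordant time as a sequence of length one. The second bound of Lemma 1 then gives $\mathbb E\hat\Delta\le C\sqrt{n/(NK)}$. In both cases, Markov's inequality bounds the probability of false rejection.

*Alternative hypothesis.* We use only that $N\epsilon$ and $NK\epsilon^2$ exceed a large constant. Fix $x$ such that $\mu:=b_1(x)-b_2(x)$ satisfies $|\mu|\ge\epsilon/2$. The Hoeffding decomposition gives $\bar Z(x)=\bar G+R$, where $\mathbb ER^2\le C/N^2$ and $\bar G$ is the average of the i.i.d. variables
$$G_i=2\,\mathbb E[Z_{ij}(x)\mid\text{trajectory }i]-\mu\qquad(j\neq i).$$
Acceptance implies $|R|>\epsilon/200$ or $|\bar G|\le\epsilon/100$. The first event has probability at most $C/(N\epsilon)^2$.

Let $\sigma^2=\mathrm{Var}\,G_1$. If $\sigma/\sqrt N\le\epsilon/10$, Chebyshev's inequality bounds the probability of the second event by $0.05$.

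Suppose instead that $\sigma/\sqrt N>\epsilon/10$. Proposition 1(b) gives $|G_1-\mu|\le \nu_1/K+3\le5+V$, where $V=(\nu_1-2K)_+/K$. The binomial fourth moment gives $\mathbb EV^3\le C/K$. Splitting according to whether $|G_1-\mu|\le10$, we obtain
$$\mathbb E|G_1-\mu|^3\le10\sigma^2+C/K.$$
By the Berry–Esseen theorem,
$$\mathbb P\big(|\bar G|\le\epsilon/100\big)\le\frac{\epsilon\sqrt N}{50\sigma\sqrt{2\pi}}+C\,\frac{\sigma^2+1/K}{\sigma^3\sqrt N}\le0.1+\frac C{N\epsilon}+\frac C{(N\epsilon)(NK\epsilon^2)}.$$
In either case, the acceptance probability is at most $1/3$. ∎

### C. Results

#### 1) Proof of Theorem 2

We use one interpolation identity twice. For integers $k\geq1$ and $\Gamma\ge10$, put $a_i=\Gamma i^2$ for $1\le i\le k$. Every polynomial $F$ of degree less than $k$ satisfies
$$F(1)=\sum_{i=1}^kL_iF(a_i),\qquad L_i:=\prod_{j\ne i}\frac{1-a_j}{a_i-a_j}.\tag{4}$$
Moreover,
$$|L_i|\le\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le2,\qquad\text{so}\qquad\sum_i\frac{|L_i|}{a_i}\le\frac4\Gamma.\tag{5}$$

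The next lemma is a form of the construction in [10]–[12].

**Lemma 2.** *Let $\Lambda\ge10$ be an integer and let $J$ be a finite set with $|J|\ge\Lambda k^2$. There are permutation-invariant laws $\mu_0,\mu_1$ on $\{0,1\}^J$ that have equal marginals on every set of at most $k$ coordinates and satisfy $\mu_0(\mathbf 0)=0$ and $\mu_1(\mathbf 0)\ge1-4/\Lambda$.*

*Proof.* Take $\Gamma=\Lambda$, and apply (4) to $(F(v)-F(0))/v$. This shows that the signed measure
$$\Big(1-\sum_i\frac{L_i}{a_i}\Big)\delta_0-\delta_1+\sum_i\frac{L_i}{a_i}\delta_{a_i}$$
annihilates all polynomials of degree at most $k$. Its positive and negative parts have equal mass, at least $1$. Normalize them, and use them as the laws of the Hamming weight under $\mu_1$ and $\mu_0$, respectively.

The claims about $\mathbf 0$ follow from (5). The probability that $u\le k$ specified bits all equal $1$ is a polynomial of degree $u$ in the weight. It therefore agrees under the two laws, and so do the marginals. ∎

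**Lemma 3.** *There is a finitely supported random pair $(v,\chi)\in[1,\Gamma k^2]\times\{\pm1\}$ with*
$$\mathbb E[\chi v^u]=0\quad(2\le u\le k+1),\qquad\mathbb E\big[v\mathbf 1\{\chi=-1\}\big]\le4/\Gamma.$$

*Proof.* Give mass $1$ to $(1,+1)$ and mass $|L_i|/a_i^2$ to $(a_i,-\mathrm{sign}\,L_i)$, and normalize. Apply (4) to $F(v)=v^{u-2}$, and use (5). ∎

Below, $o(1)$ refers to $n\to\infty$ with $\tau$ fixed, uniformly in the other parameters.

**Step 1: Parameters of a system.** Set
$$k=\lceil2\ln n\rceil,\quad\Lambda=\lceil10/\tau\rceil,\quad \ell=\Lambda k^2,\quad\Gamma=64\Lambda k,$$
$$q=\lfloor(n-1)/2\rfloor,\quad D=nN(H+1),\quad B=n^2D.$$
Group $2q$ state coordinates into $q$ *cells*, where cell $j$ has coordinates $(j,0)$ and $(j,1)$. Reserve one further coordinate as *memory*.

Independently for each cell, draw $(v_j,\chi_j)$ from Lemma 3 and an independent uniform *key*
$$\kappa_j:\{0,\dots,D-1\}\to\{0,\dots,B-1\}.$$
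Put $w_j=2\ell v_j/q$. For large $n$,
$$w_j\le\bar w:=128\Lambda^2k^5/q<1.$$
Call cell $j$ *minor* if $\chi_j=-1$. Under $\Pi_0$, the minor cells are declared *persistent*. Under $\Pi_1$, exactly the other cells are persistent. Step 4 will condition $\Pi_1$ on an event of probability $1-o(1)$.

**Step 2: A trajectory.** Fix all these parameters. A trajectory is *active* with probability $\eta$. An active trajectory selects a set $J$ of cells, including each $j$ independently with probability $w_j$. Call $J$ *admissible* if $|J|\geq\ell$ and $J$ contains at most $k$ minor cells.

A trajectory that is inactive, or whose set is inadmissible, is *idle*. It stays at the origin, where the hazard is $p$.

A non-idle trajectory draws $d_0$ uniformly from $\{0,\dots,D-1\}$. Independently for each integer $d$, it generates a *round* consisting of:

- a bit $\sigma_d\sim\mathrm{Bernoulli}(\alpha)$;
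- shares $z_d\sim\mu_{\sigma_d}$ on $\{0,1\}^J$ and an outcome $E_d\sim\mathrm{Bernoulli}(\sigma_dp/\alpha)$, independent given $\sigma_d$;
- digits $g_{d,j}$ for $j\in J$, equal to $\kappa_j(d\bmod D)$ if $j$ is persistent, and otherwise uniform on $\{0,\dots,B-1\}$ and independent of everything else;
- the probe $y_d=g_d+z_d\bmod B$.

Round $d_0-1$ is conditioned on $E_{d_0-1}=0$.

At time $t$, write $d=d_0+t$ and $r=d\bmod D$, and set $A_t=E_{d-1}$. The memory coordinate of $X_t$ stores
$$\big(J,\ r,\ (g_e)_{d-r\le e\le d-2},\ y_{d-1},\ y_d\big)$$
as a positive integer, using one injective code common to all the systems. For $j\in J$, coordinate $(j,r\bmod2)$ equals
$$\sum_{\substack{0\le e<r\\ e\equiv r\ (\mathrm{mod}\ 2)}}g_{d-r+e,\,j}\,B^{-e}+y_{d,j}\,B^{-r}.\tag{6}$$
All other coordinates are zero. The memory determines the whole state. We alternate between two coordinates per cell because, in (1), the event produced by $X_t$ first influences $X_{t+2}$.

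**Step 3: The process has the form (1), and claims 1 and 2 hold.** Condition on $J$, $d_0$, all rounds up to $d-2$, the pair $(y_{d-1},E_{d-1})$, and $y_d$. This determines the observed history through time $t$.

The next state is a function of $X_t$, $g_{d-1}$, and $y_{d+1}$. The next event is $E_d$. The variables $g_{d-1},E_d,y_{d+1}$ belong to different rounds, so they are conditionally independent. Their conditional laws depend only on
$$(J,r,y_{d-1},A_t),\qquad(J,r,y_d),\qquad(J,r),$$
respectively. Thus the process has the law of a finite-state system (1), with
$$h(X_t)=\frac p\alpha\,\mathbb P(\sigma_d=1\mid J,r,y_d)\le\frac p\alpha.$$
We set $h=p$ at unreachable states.

On non-persistent cells, $y_d$ is uniform and independent of $(\sigma_d,z_d)$. On persistent cells, it is a fixed shift of $z_d$. Under $\Pi_0$, an admissible $J$ has at most $k$ persistent cells. By Lemma 2, $y_d$ is then independent of $\sigma_d$, so $h\equiv p$. This is claim 2.

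The outcomes $E_{d_0},E_{d_0+1},\dots$ are i.i.d. Bernoulli$(p)$ and independent of $J$, $d_0$, and the digits. Conditioning on $A_1=\dots=A_t=0$ therefore preserves the probability of being idle and the law of $J$, and leaves $r$ uniform. Its only effect on $X_t$ is to give $z_{d-1}$ its law conditional on $E_{d-1}=0$, as was arranged at $t=0$. This proves claim 1.

Both time-invariance assumptions of [1] follow. Their ratio $\mathbb E[h(X_0)\mid X_0\preceq x]/p$ is positive wherever it is defined, since the origin has positive probability and lies below every state.

**Step 4: The gap.** Averaged over the parameters, $|J|$ is binomial with mean at least $2\ell$. The number of minor cells in $J$ is binomial with mean at most $8\ell/\Gamma=k/8$. Chernoff bounds give
$$\mathbb P(|J|<\ell)\le e^{-\ell/4},\qquad\mathbb P(J\text{ has more than }k\text{ minor cells})\le(e/8)^k\le n^{-2}.\tag{7}$$
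By Markov's inequality and a union bound, the following both hold with prior probability $1-o(1)$:

- given the parameters, $J$ is admissible with probability at least $1-\tau/2$;
- no key digit equals $B-1$.

Condition $\Pi_1$ on this event. For persistent $j$ and $\iota\in\{0,1\}$, define
$$\theta_{j,\iota}=\sum_{\substack{0\le e<D\\e\equiv\iota\ (\mathrm{mod}\ 2)}}\kappa_j(e)B^{-e}.$$
Let the remaining coordinates of $\theta$ exceed all values taken by the state.

For persistent $j\in J$, the value (6) minus $\theta_{j,r\bmod2}$ equals $z_{d,j}B^{-r}$ minus a number in $[0,B^{-r})$. Hence $X_t\preceq\theta$ exactly when $z_d$ vanishes on the persistent cells of $J$.

Given $\sigma_d=1$, this has probability $\pi_1\geq1-4/\Lambda$. Given $\sigma_d=0$, the support of $z_d$ is nonempty and has a permutation-invariant law. It must lie within at most $k$ minor cells, which has probability $\pi_0\le k/|J|\le1/\Lambda$. Thus, for a non-idle trajectory,
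$$\mathbb E\big[(A_{t+1}-p)\mathbf 1\{X_t\preceq\theta\}\mid J\big]=p(1-\alpha)(\pi_1-\pi_0)\ge p(1-\alpha)(1-\tau/2).\tag{8}$$
Idle trajectories contribute zero. Averaging gives
$$b_1(\theta)-b_2(\theta)\ge\eta(1-\alpha)(1-\tau/2)^2\geq\eta(1-\alpha)(1-\tau).$$

The first-occurrence difference of [1] at $\theta$ is
$$\sum_{t\ge0}(1-p)^t\,\mathbb E\big[(A_{t+1}-p)\mathbf 1\{X_t\preceq\theta\}\mid A_1=\dots=A_t=0\big].$$
The conditioning does not affect (8), and $\sum_t(1-p)^t=1/p$, so this difference has the same value. This proves claim 3.

**Step 5: Indistinguishability.** Remove the conditioning on $\Pi_1$. Under both priors, also remove the rule that makes a trajectory idle when it selects more than $k$ minor cells. By (7) and $N\eta\le n$, these changes alter each data law by $o(1)$ in total variation.

Draw a starting value $d_0$ for every trajectory. The starting values and the set of active trajectories are independent of the parameters, with the same law under both priors. Except with probability $N(H+1)/D=1/n$, all starting values satisfy $1\le d_0\le D-1-H$. If $c_\tau$ is small enough, Markov's inequality shows that, except with probability $\tau/2$, the number $a$ of active trajectories satisfies
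$$a\le\frac k{16\bar w}=\frac q{2048\Lambda^2k^4}.\tag{9}$$
Fix starting values and an active set with these properties. Only rounds $0,\dots,D-1$ now enter the data.

Let $S_j$ be the set of active trajectories that select cell $j$. Let $O_j$ record $S_j$ and, *only when $|S_j|\ge2$*, whether $j$ is persistent.

Condition on all $(S_j,v_j,\chi_j)$, and average over the keys. Each trajectory has, in each of its selected cells, a uniform digit string $(g_{e,j})_{0\le e<D}$. These strings are independent, except that trajectories sharing a persistent cell have the same string there. Their joint law therefore depends only on $(O_j)_j$.

The variables $(\sigma,z,E)$ are independent of the strings, with laws determined by the selected sets. Consequently, the data are generated from $(O_j)_j$ by the same Markov kernel under both priors.

The $O_j$ are i.i.d. under each prior, and the two priors interchange persistent and non-persistent cells. The total variation distance between the two laws of $O_1$ is therefore
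$$\sum_{s=2}^a\binom as\Big|\mathbb E\big[\chi_1w_1^s(1-w_1)^{a-s}\big]\Big|.$$
Expand $(1-w_1)^{a-s}$. By Lemma 3, all terms of total degree $u\le k+1$ vanish. By (9), the remainder is at most
$$\sum_{u\ge k+2}\binom au(2\bar w)^u\le\sum_{u\ge k+2}\Big(\frac{2ea\bar w}u\Big)^u\le\sum_{u\ge k+2}(e/8)^u\le e^{-k}\le n^{-2}.$$
Summing over the $q\le n$ cells and adding the exceptional probabilities gives $d_{\rm TV}\le\tau/2+o(1)$. This proves claim 4. ∎

#### 2) Proof of Theorem 3

The upper bound is Theorem 1. We prove the two terms of the lower bound separately. For each, it suffices to give null and alternative mixtures at total variation distance less than $1/3$.

*The second term.* For large $n$, apply Theorem 2 with $\tau=1/4$, $\alpha=1/2$, and $\eta=8\epsilon/3$.

For bounded $n$, use a single coordinate. The null system rests at $0$. The alternative does the same with probability $1-2\epsilon$, and otherwise draws i.i.d. uniform signs $X_t$. Its hazard is $p(1+X_t)$, so its gap is $\epsilon$. The total variation distance is at most $2N\epsilon$, which gives $N^*\ge1/(6\epsilon)$.

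*The first term.* We use the standard second-moment method [17]. For $n\ge4$, let $r=\lfloor n/4\rfloor$ and index $4r$ coordinates by $\{1,2\}\times\{1,\dots,r\}\times\{\pm1\}$. Let the states be i.i.d. copies of $\mathbf e_{1,u,s}+\mathbf e_{2,u',s'}$, where the $\mathbf e$'s are unit vectors and $u,u',s,s'$ are independent and uniform.

For independent uniform $\beta,\beta'\in\{\pm1\}^r$, set
$$h=p\,(1+4\epsilon\, ss'\beta_u\beta'_{u'}).$$
The states with $s=\beta_u$ and $s'=\beta'_{u'}$ are cut out by an orthant of probability $1/4$. Hence $\Delta\ge\epsilon$.

Relative to $h\equiv p$, the second moment of the mixture likelihood ratio is
$$\mathbb E\Big(1+\frac{16\epsilon^2p}{1-p}\rho\rho'\Big)^{NH}\le\mathbb Ee^{\lambda\rho\rho'}\le\mathbb Ee^{\lambda^2\rho^2/(2r)}\le\Big(1-\frac{\lambda^2}{r^2}\Big)^{-1/2}.$$
Here $\rho,\rho'$ are independent averages of $r$ uniform signs, and $\lambda=16\epsilon^2NK/(1-p)$ is assumed less than $r$. If $N\le r/(64K\epsilon^2)$, then $\lambda\le r/2$ and the total variation distance is below $0.2$.

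For $n\le3$, take i.i.d. uniform signs $X_t$ with $h=p(1+2\epsilon X_t)$. The gap is $\epsilon$, and the second moment is at most $e^{8\epsilon^2NK}$. This gives $N^*\geq c/(K\epsilon^2)$. ∎

#### 3) Proof of Theorem 4

Maxima of vectors are taken componentwise. Put $s=\lceil100\,n\ln\ln n/\ln n\rceil$.

**Lemma 4.** *Among $2s$ i.i.d. points with any law on $\mathbb R^n$, with probability at least $0.9-o(1)$, some point is $\preceq$ the maximum of the others.*

*Proof.* Let $u$ be the maximum of the first $s$ points. Call a point *light* if it exceeds $u$ in at most $R=\lceil20n/s\rceil$ coordinates. A fresh point exceeds $u$ in any given coordinate with probability at most $1/(s+1)$, so it fails to be light with probability at most $1/20$. Hence, with probability at least $0.9$, the vector $u$ is such that light points have probability at least $1/2$. Fix such a $u$.

Generate the other $s$ points as a uniform $s$-subset of a pool of $8n$ i.i.d. points. With probability $1-o(1)$, the pool contains at least $3n$ light points.

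Among any $n+1$ light points, one is not the unique maximizer of any coordinate. It is dominated by the maximum of $u$ and at most $R$ of the others. Remove these points and repeat. This produces at least $n/(R+1)$ disjoint groups of size at most $R+1$, and selecting any entire group gives the conclusion.

Include each pool point independently with probability $\delta=s/(16n)$. With probability $1-o(1)$, at most $s$ points are included, and the selection can be extended to a uniform $s$-subset. Since $\delta^{R+1}\ge n^{-1/4}$ for large $n$, the probability that no entire group is included is at most $\exp(-n^{3/4}/(R+1))=o(1)$. ∎

To prove the theorem, use $m=\lceil128s/\epsilon\rceil$ disjoint pairs of trajectories, and write $Z_i=Z_{2i-1,2i}$. The *points* of a pair are its two states just before each discordant time. Discard pairs with more than $8K$ discordant times. By Proposition 1(b), each pair is discarded with probability at most $e^{-K}$.

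Reject $H_0$ if $|Z_i(x)|\ge\epsilon/4$ for some retained pair $i$ and some $x$ that is the maximum of at most $n$ points from the *other* retained pairs.

*Null hypothesis.* Condition on the other pairs and on the discordant times of pair $i$. There are at most $(16Km+1)^n$ candidates $x$. For each, $Z_i(x)$ is a martingale with at most $8K$ increments, each bounded by $1/(2K)$. By Azuma's inequality, the rejection probability is at most
$$2m\,(16Km+1)^n\,e^{-K\epsilon^2/64}.$$
This is at most $1/3$ under the assumed lower bound on $K$.

*Alternative hypothesis.* Fix $x$ with $|\mathbb EZ_i(x)|\ge\epsilon/2$. By Cauchy–Schwarz, discarded pairs contribute at most $Ce^{-K/2}\le\epsilon/8$ to $\mathbb E|Z_i(x)|$. Retained pairs have $|Z_i(x)|\le4$. Thus, with probability at least $\epsilon/32$, a pair is retained and has $|Z_i(x)|\ge\epsilon/4$. With probability $1-o(1)$, there are at least $2s$ such pairs.

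For each of the first $2s$ of them, let $Y_i$ be the maximum of its points that are $\preceq x$. Such points exist because $Z_i(x)\ne0$. Given which pairs qualify, the $Y_i$ are i.i.d. By Lemma 4, with probability at least $0.9-o(1)$, some $i$ satisfies
$$Y_i\preceq x':=\max_{j\ne i}Y_j\preceq x.$$
Then $Z_i(x')=Z_i(x)$, and $x'$ is the maximum of at most $n$ points from the other pairs. The test therefore rejects with probability at least $2/3$ for large $n$. ∎
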